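\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\IEEEoverridecommandlockouts
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{definition}[theorem]{\bf Definition}
\newtheorem{lemma}[theorem]{\bf Lemma}
\newtheorem{remark}[theorem]{\bf Remark}
\newtheorem{proposition}[theorem]{\bf Proposition}

\newcommand{\TT}{\mathbb{T}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\hG}{\hat{G}}
\DeclareMathOperator{\tr}{tr}

\title{\LARGE Verifying dissipativity properties under small measurement noise, tightly up to second order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
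\pagestyle{empty}

\begin{abstract}
Tight data-driven dissipativity tests are known for noise that enters the difference equation of a linear system. If the noise enters at the sensors, these tests can be arbitrarily conservative, and the systems consistent with the data form a non-convex set. In this work, we show that this set agrees with an explicit ellipsoid, at every frequency, up to an error of second order. We assume energy-bounded output noise, a known order, one sufficiently exciting experiment from rest, and a stable fitted model. Noise and misfit must be small compared to the $\cH_2$-distance of this model from the systems of lower order, and we prove that this is the right scale. For single-input single-output systems and any quadratic supply rate, we obtain one linear matrix inequality per frequency. Their feasibility proves that all consistent systems are dissipative over the infinite horizon. Infeasibility proves that a non-dissipative system becomes consistent once the noise bound is raised by a second-order term. All constants are explicit.
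\end{abstract}

\section{Introduction}
A certified gain or passivity index allows to close a feedback loop around a plant about which little else is known~\cite{Willems72}. It is therefore natural to ask which dissipativity properties follow from one measured trajectory. Building on~\cite{Willems05}, this question was first answered for exact data and finite horizons~\cite{Maupong17,Romer19}. Koch, Berberich and Allg\"ower~\cite{Koch20} then obtained guarantees over the infinite horizon from noisy input-state data, and named input-output data as the next challenge. Their condition was tightened and extended in~\cite{Koch22}. Necessary and sufficient linear matrix inequalities (LMIs) for a common storage function are given in~\cite{Waarde22}, see also~\cite{Huang26}. In all of these noisy settings, the noise is added to the difference equation, so that it depends affinely on the unknown parameters.

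Sensor noise is not of this type. Each corrupted sample appears in several consecutive equations, where it multiplies the unknown parameters. One can treat these occurrences as unrelated, which leads to LMIs that are exact for the enlarged noise set, see~\cite{Bisoffi24} (in particular Remark~1 therein) and~\cite{Kaminaga25}. This enlargement can cost an arbitrarily large factor in the noise level, even for first-order systems, as we show in Section~\ref{sec:ex}. Polynomial optimization retains the structure~\cite{Cerone12,Miller22}, but requires a hierarchy of relaxations of growing size. In prediction error identification, one linearizes around a fitted model and analyzes the resulting confidence ellipsoid~\cite{Bombois01,Ninness04}. The justification is asymptotic and stochastic, and such ellipsoids can be misleading~\cite{Garatti04}. A hard guarantee must also cover consistent systems that are far from the fitted model, for instance those with a slow or unstable mode that the experiment hardly reveals.

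In the present paper, we prove that one particular linearization is valid for \emph{all} consistent systems, and that it adds almost no others. We consider an experiment from rest with a sufficiently exciting input and energy-bounded output noise, and we suppose that a stable fitted model of the known order $n$ is given. The size of the second-order error is governed by the $\cH_2$-distance $d$ of this model from the systems of order below $n$. Let $\delta$ be the noise-to-input ratio divided by $d$, and let $\kappa$ be the condition number of the input. If the model is consistent with the data and $\kappa\delta\leq 1/55$, then our test for single-input single-output (SISO) systems loses at most the factor $1+121\kappa\delta$ in the noise level (Theorem~\ref{thm:siso}). This holds for every quadratic supply rate, every order and all pole locations, and no common storage function is required. For multivariable systems, an additive second-order margin appears as well (Theorem~\ref{thm:mimo}). If instead $\kappa\delta>1/55$, then only trivial supply rates can be verified at $111\kappa^2$ times the noise level (Proposition~\ref{prop:limit}). We are not aware of an earlier dissipativity test for measurement noise with a converse of this kind.

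\section{Problem setup}
We consider discrete-time systems
\begin{align}
\begin{split}
x_{k+1}&=Ax_k+Bu_k,\qquad x_0=0,\\
y_k&=Cx_k+Du_k,
\end{split}
\label{eq:sys}
\end{align}
with $x_k\in\mathbb{R}^n$, $u_k\in\mathbb{R}^m$ and $y_k\in\mathbb{R}^p$. The number $n\geq1$ is known and all four matrices are unknown. For $k=0,\dots,N-1$, we are given $u_k$ and $\tilde y_k=y_k+v_k$, where $\sum_k\|v_k\|_2^2\leq\nu^2$ with a known $\nu>0$. Noisy state measurements are a special case, cf.\ Remark~\ref{rem:state}.

We identify a system with its transfer matrix $G(z)=\sum_{j\geq0}G_jz^{-j}$, and its order is the McMillan degree. Let $Y(G)\in\mathbb{R}^{p\times N}$ have the columns $\sum_{j\leq k}G_ju_{k-j}$, and let $\tilde Y$ have the columns $\tilde y_k$. The systems consistent with the data form the set
\begin{align*}
\Sigma_\nu=\{G\text{ of order at most }n\mid\|\tilde Y-Y(G)\|_F\leq\nu\}.
\end{align*}
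It contains the true system, and its elements are not assumed to be stable. We study the supply rates
\begin{align*}
s(u,y)=\begin{pmatrix}u\\y\end{pmatrix}^{\!\top}\Pi\begin{pmatrix}u\\y\end{pmatrix},\qquad
\Pi=\Pi^\top=\begin{pmatrix}R&S^\top\\S&Q\end{pmatrix}.
\end{align*}

\begin{definition}
A system is $(Q,S,R)$-dissipative if, for a minimal realization, there is $P=P^\top$ such that $V(x)=x^\top Px$ satisfies $V(Ax+Bu)-V(x)\leq s(u,Cx+Du)$ for all $x,u$.
\end{definition}

Let $\TT$ be the unit circle. We use the Kalman--Yakubovich--Popov lemma in the following form~\cite{Rantzer96}.

\begin{theorem}\label{thm:kyp}
A stable system $G$ is $(Q,S,R)$-dissipative if and only if, for every $\lambda\in\TT$, the matrix $W=G(\lambda)$ satisfies
\begin{align}
\begin{pmatrix}I\\W\end{pmatrix}^{\!*}\Pi\begin{pmatrix}I\\W\end{pmatrix}\succeq0.
\label{eq:fdi}
\end{align}
\end{theorem}

If $Q\preceq0$, as for gain and passivity, then stability forces $P\succeq0$.

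For a series $X=\sum_{j\in\mathbb{Z}}X_jz^{-j}$ with real matrix coefficients, we write
\begin{align*}
\|X\|^2=\sum_j\|X_j\|_F^2,\qquad[X]_+=\sum_{j\geq1}X_jz^{-j},
\end{align*}
and $X^*(z)=X(1/z)^\top$. Thus $\|G\|$ is the $\cH_2$-norm. The space of all $X=[X]_+$ of finite norm is $\cH_+$, with the matrix size clear from the context. An all-pass is a stable square system $\Psi$ with $\Psi^*\Psi=I$. Multiplication by $\Psi$ or $\Psi^*$ preserves the norm, and $[\Psi^*X]_+=[\Psi^*[X]_+]_+$. Finally, $\cR_n$ is the set of stable systems of order at most $n$, and
\begin{align*}
d(G)=\inf\{\|G-G'\|\mid G'\in\cR_{n-1}\}.
\end{align*}

Throughout the paper, we fix a stable \emph{reference model} $\hG$ of order $n$, with minimal realization $(\hat A,\hat B,\hat C,\hat D)$ and poles $a_1,\dots,a_n$, and a number $d$ with $0<d\leq d(\hG)$. We set
\begin{align*}
\hat\nu=\|\tilde Y-Y(\hG)\|_F,\qquad\tau(\lambda)=\sum_{i=1}^n\frac{1-|a_i|^2}{|\lambda-a_i|^2}.
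\end{align*}
The model may come from any identification routine and need not be an optimal fit. We do not address how to find it.

\section{Systems near the reference model}
In this section, we show that $\cR_n$ is almost flat in a ball around $\hG$ whose radius is a fixed fraction of $d$. No data are involved yet. The key is the following lemma: a filter that nearly annihilates the impulse response also nearly annihilates every response of the state, unless the order can be reduced. Its proof adapts the lurking isometry argument of interpolation theory~\cite{Agler02}. Recall that every stable system has a minimal realization which is input-normal, i.e., $AA^\top+BB^\top=I$.

\begin{lemma}\label{lem:key}
Let $G$ be stable and of order $n$, with input-normal minimal realization $(A,B,C,D)$.
\begin{enumerate}
\item If $E=AEA^\top+B_eB_e^\top$ for a real matrix $B_e$, then $d(G)^2\|E\|_2\leq\tr(CEC^\top)$.
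\item For every all-pass $\Psi$ of matching size, every $X=C_1(zI-A)^{-1}B$ and every $X'=C(zI-A)^{-1}B_1$,
\begin{align}
d(G)\,\|[X\Psi^*]_+\|&\leq\|[G\Psi^*]_+\|\,\|X\|,\notag\\
d(G)\,\|[\Psi^*X']_+\|&\leq\|[\Psi^*G]_+\|\,\|X'\|.\label{eq:key}
\end{align}
\end{enumerate}
\end{lemma}
\begin{proof}
1) We have $E\succeq0$, and by scaling we may assume $\|E\|_2=1$. Then $I-E=\Lambda\Lambda^\top$, where $\Lambda$ has fewer than $n$ columns. Moreover,
\begin{align*}
A\Lambda\Lambda^\top A^\top+BB^\top=I-AEA^\top=\Lambda\Lambda^\top+B_eB_e^\top.
\end{align*}
Hence there is a factorization
\begin{align*}
\begin{pmatrix}A\Lambda&B\end{pmatrix}=\begin{pmatrix}\Lambda&B_e\end{pmatrix}\begin{pmatrix}A_r&B_r\\C_r&D_r\end{pmatrix}
\end{align*}
in which the last matrix is a real contraction. Its transfer matrix $\Xi=D_r+C_r(zI-A_r)^{-1}B_r$ therefore satisfies $\|\Xi(z)\|_2\leq1$ for $|z|>1$. From $(zI-A)\Lambda=\Lambda(zI-A_r)-B_eC_r$ and $\Lambda B_r=B-B_eD_r$, we get
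\begin{align*}
(zI-A)\Lambda(zI-A_r)^{-1}B_r=B-B_e\Xi.
\end{align*}
The system $G_r=D+C\Lambda(zI-A_r)^{-1}B_r$ thus satisfies
\begin{align*}
G-G_r=C(zI-A)^{-1}B_e\,\Xi.
\end{align*}
The right-hand side is bounded on $|z|>1$, so that $G_r\in\cR_{n-1}$. Its squared norm is at most $\tr(CEC^\top)$.

2) With $B_e=\sum_iA^iB\Psi_i^\top$, we have
\begin{align}
[(zI-A)^{-1}B\Psi^*]_+=(zI-A)^{-1}B_e.\label{eq:Be}
\end{align}
Hence $\|[G\Psi^*]_+\|^2=\tr(CEC^\top)$ and $\|[X\Psi^*]_+\|^2=\tr(C_1EC_1^\top)\leq\|E\|_2\|X\|^2$. The first inequality now follows from 1). Applying it to $G^\top$ yields the second.
\end{proof}

Next, we recall standard facts on orthonormal rational bases~\cite{Heuberger05}. Let the realization of $\hG$ be input-normal and put $\Phi=(zI-\hat A)^{-1}$.
\begin{itemize}
\item There is an all-pass $\Theta_R=D_R+C_R\Phi\hat B$ such that the rows of $\Phi\hat B$ are an orthonormal basis of $\cH_+\ominus\cH_+\Theta_R$. In particular, $[\hG\Theta_R^*]_+=0$.
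\item There is an all-pass $\Theta_L=D_L+\hat C\Phi B_L$ such that the columns of $\hat C\Phi$ are a basis of $\cH_+\ominus\Theta_L\cH_+$. In particular, $[\Theta_L^*\hG]_+=0$.
\item The scalar all-pass $\theta=\prod_i(1-\bar a_iz)/(z-a_i)$ satisfies $[\theta^*\hG]_+=0$. With $\cK=\cH_+\ominus\theta\cH_+$, the scalar space $\cH_+$ is the orthogonal sum of the $\theta^j\cK$, $j\geq0$, and
\begin{align}
|f(\lambda)|^2\leq\tau(\lambda)\|f\|^2\quad\text{for }f\in\cK,\ \lambda\in\TT.\label{eq:eval}
\end{align}
\end{itemize}
If $m=p=1$, we take $\Theta_L=\Theta_R=\theta$. By the first two facts, the orthogonal complement of $\Theta_L\cH_+\Theta_R$ in $\cH_2$ is
\begin{align*}
\cT=\{D_1+\hat C\Phi B_1+\Theta_LC_1\Phi\hat B\mid B_1,C_1,D_1\text{ real}\}.
\end{align*}
This linear space contains $\hG$ and has dimension $n(m+p)+mp$. For SISO systems, it consists of all $b(z)/\det(zI-\hat A)^2$ with $\deg b\leq2n$, and it is known from the asymptotic variance analysis in~\cite{Ninness04}.

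Let $\cP$ be the orthogonal projection onto $\cT$. For $m=p=1$ and $\lambda\in\TT$, we also use the linear map
\begin{align*}
\cP_\lambda G=\cP G+\iota_\lambda^\dagger\big((G-\cP G)(\lambda)\big),
\end{align*}
where $\iota_\lambda^\dagger$ is the pseudo-inverse of the real-linear map $\iota_\lambda:\cT\to\mathbb{C}\cong\mathbb{R}^2$, $F\mapsto F(\lambda)$. Both $\cP$ and $\cP_\lambda$ are the identity on $\cT$.

\begin{theorem}\label{thm:flat}
Let $\cB=\{G\in\cR_n\mid\|G-\hG\|\leq d/8\}$. For $G\in\cB$, write $e=\|G-\hG\|$.
\begin{enumerate}
\item Every $G\in\cB$ has order $n$ and satisfies, for all $\lambda\in\TT$,
\begin{align*}
\|G-\cP G\|\leq\frac{8e^2}{7d},\quad\|(G-\cP G)(\lambda)\|_F\leq\frac{4e^2}{3d}\sqrt{\tau(\lambda)}.
\end{align*}
\item If $m=p=1$, $G\in\cB$ and $\lambda\in\TT$, then $(\cP_\lambda G)(\lambda)=G(\lambda)$ and $\|G-\cP_\lambda G\|\leq4e^2/d$.
\item Let $\tilde\cP$ be $\cP$ or, if $m=p=1$, one of the $\cP_\lambda$. Every $F\in\cT$ with $\|F-\hG\|<d/16$ equals $\tilde\cP G$ for some $G\in\cB$.
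\end{enumerate}
\end{theorem}
\begin{proof}
1) Since $d(G)\geq d-e>0$, the order of $G$ is $n$. Let $(A,B,C,D)$ be a minimal realization and
\begin{align*}
\rho=\frac{e}{d-e}\leq\frac{8e}{7d}\leq\frac17.
\end{align*}
The series $[G\Theta_R^*]_+$, $[\Theta_L^*G]_+$ and $[\theta^*G]_+$ do not change if $G$ is replaced by $G-\hG$, so each has norm at most $e$. By~\eqref{eq:Be}, every $X^{(j)}=[(\theta^*)^jG\Theta_R^*]_+$ has the form $C(zI-A)^{-1}B_1$. As $X^{(j+1)}=[\theta^*X^{(j)}]_+$, inequality~\eqref{eq:key} with $\Psi=\theta I$ gives $\|X^{(j)}\|\leq\rho^je$.

We have $G-\cP G=\Theta_LZ\Theta_R$ with $Z=[\Theta_L^*G\Theta_R^*]_+$. Using~\eqref{eq:key} with $\Psi=\Theta_L$, we find
\begin{align*}
\|[(\theta^*)^jZ]_+\|=\|[\Theta_L^*X^{(j)}]_+\|\leq\rho^{j+1}e.
\end{align*}
For $j=0$, this is the first bound. Now expand $Z=\sum_{j\geq0}\theta^jZ^{(j)}$, where $Z^{(j)}$ has entries in $\cK$. Since $Z^{(j)}$ is an orthogonal projection of $[(\theta^*)^jZ]_+$,
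\begin{align}
\|Z^{(j)}\|\leq\rho^{j+1}e.\label{eq:Zj}
\end{align}
By~\eqref{eq:eval}, the expansion converges uniformly on $\TT$ and $\|Z(\lambda)\|_F\leq\sqrt{\tau(\lambda)}\,\rho e/(1-\rho)$. As $\Theta_L(\lambda)$ and $\Theta_R(\lambda)$ are unitary, the second bound follows.

2) Here $G-\cP G=\sum_j\theta^{j+2}Z^{(j)}$. Let $c_j$ be the value at $\operatorname{Re}\theta(\lambda)$ of the $j$th Chebyshev polynomial of the second kind. Then $c_j$ is real, $|c_j|\leq j+1$, and $\theta(\lambda)^{j+2}=c_{j+1}\theta(\lambda)-c_j$. Therefore
\begin{align*}
F=\sum_{j\geq0}(c_{j+1}\theta-c_j)Z^{(j)}\in\cK\oplus\theta\cK\subset\cT
\end{align*}
satisfies $F(\lambda)=(G-\cP G)(\lambda)$. By~\eqref{eq:Zj},
\begin{align*}
\|F\|\leq\sqrt5\sum_{j\geq0}(j+1)\rho^{j+1}e=\frac{\sqrt5\,\rho e}{(1-\rho)^2}.
\end{align*}
The pseudo-inverse returns an element of $\cT$ with the same value at $\lambda$ and no larger norm. This element is orthogonal to $G-\cP G$. Hence $(\cP_\lambda G)(\lambda)=G(\lambda)$ and $\|G-\cP_\lambda G\|\leq\sqrt6\,\rho e/(1-\rho)^2\leq4e^2/d$.

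3) The stable systems of order $n$, seen as minimal realizations modulo similarity, form a smooth manifold $\mathcal{M}$ of dimension $n(m+p)+mp=\dim\cT$, see~\cite{Hannan88}. The map $\tilde\cP:\mathcal{M}\to\cT$ is smooth, because $G(\lambda)$ and the inner products of $G$ with fixed stable systems depend smoothly on the realization.

We first show that $\cB$ is compact in $\mathcal{M}$. The input-normal realizations of its elements are bounded. Lemma~\ref{lem:key}.1 with $B_e=A^LB$ gives
\begin{align*}
\|A^L\|_2\leq\frac{\|[z^LG]_+\|}{d(G)}\leq\frac{d/8+\|[z^L\hG]_+\|}{7d/8}\leq\frac12
\end{align*}
for some $L$ that does not depend on $G\in\cB$. A limit of such realizations is thus stable. Its transfer matrix is the limit in norm and lies in $\cB$, so the limit is minimal by 1).

By 1) and 2), $\|G-\tilde\cP G\|\leq e/2$ on $\cB$, and hence
\begin{align}
\|G-\hG\|\leq2\|\tilde\cP G-\hG\|\quad\text{for }G\in\cB.\label{eq:inv}
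\end{align}
Let $\mathcal{O}\subset\cT$ be the open ball of radius $d/16$ around $\hG$, and let $\mathcal{N}=\{G\in\cB\mid\tilde\cP G\in\mathcal{O}\}$. By~\eqref{eq:inv}, $\mathcal{N}$ is open in $\mathcal{M}$, and $\hG$ is its own only preimage in $\mathcal{N}$. By compactness of $\cB$, the map $\tilde\cP:\mathcal{N}\to\mathcal{O}$ is proper. Its derivative at $\hG$ is onto, since $D_1+\hat C\Phi B_1+\Theta_LC_1\Phi\hat B$ is the derivative of the transfer matrix in the direction $(B_LC_1,B_1,D_LC_1,D_1)$.

For a smooth proper map between manifolds without boundary of equal dimension, with connected target, the number of preimages has the same parity for all regular values (the degree modulo two, cf.~\cite{Outerelo09}). This number is one at $\hG$. A point of $\mathcal{O}$ without preimage would be a regular value with an even number, so there is no such point.
\end{proof}

\begin{remark}
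A quadratic bound on the distance from the tangent space is the type of estimate that characterizes sets of positive reach~\cite{Federer59}. What matters here is that its constant is essentially $1/d$, irrespective of order and damping, and that it carries over to each single frequency.
\end{remark}

An admissible $d$ can be computed from two Lyapunov equations. Other lower bounds for SISO systems are given in~\cite{Baratchart15}.

\begin{proposition}\label{prop:d}
In input-normal coordinates, let $W_C=\hat A^\top W_C\hat A+\hat C^\top\hat C$ and $W_I=\hat A^\top W_I\hat A+I$. Let $d_0>0$ be the square root of the smallest eigenvalue of $W_I^{-1}W_C$. Then $d_0\leq d(\hG)\leq\sqrt n\,d_0$.
\end{proposition}
\begin{proof}
Let $G'\in\cR_{n-1}$, let $\Psi$ be the all-pass $\Theta_R$ that belongs to $G'$, and write $[\Phi\hat B\Psi^*]_+=\Phi B_e$. The number $\|\Phi B_e\|^2$ is the sum of the squared distances of $n$ orthonormal rows from the space $\cH_+\ominus\cH_+\Psi$, whose dimension is below $n$. It is therefore at least one, and
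\begin{align*}
\|\hG-G'\|\geq\|[\hG\Psi^*]_+\|=\|\hat C\Phi B_e\|\geq d_0\|\Phi B_e\|\geq d_0.
\end{align*}
For the upper bound, apply Lemma~\ref{lem:key}.1 to a vector $B_e\neq0$ with $W_CB_e=d_0^2W_IB_e$. Then $\tr(\hat CE\hat C^\top)=d_0^2\tr E\leq nd_0^2\|E\|_2$.
\end{proof}

\section{Dissipativity properties from noisy output measurements}
To use Theorem~\ref{thm:flat}, we must deduce from finitely many samples that every consistent system is stable and lies in $\cB$. Choose $r\in(0,1)$ and an integer $q\geq1$, and set $M=3nq+1$. Let $U_M\in\mathbb{R}^{mM\times N}$ have the blocks $u_{k-j}$ for $0\leq j<M$ and $0\leq k<N$, where $u_i=0$ for $i<0$. Let $\alpha^2$ and $\beta^2$ be the smallest and the largest eigenvalue of $U_MU_M^\top$. We require $\alpha>0$, which holds if the input is persistently exciting of order $M$, and define
\begin{align*}
\kappa=\frac\beta\alpha,\quad\hat g=\max_{\lambda\in\TT}\|\hG(\lambda)\|_F,\quad\varepsilon=\frac{8(\nu+\hat\nu)}{7\alpha},\quad\eta=\frac{\varepsilon^2}{d}.
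\end{align*}
Our two assumptions can be checked from the data and $\hG$:
\begin{gather}
\Big(\frac{1+r^q}{r}\Big)^{2n}\leq1+\frac{d^2}{4\hat g^2},\quad(1+r^q)^{3n}\leq1+\frac1{10\kappa},\tag{A1}\label{eq:A1}\\
\kappa\varepsilon\leq d/24.\tag{A2}\label{eq:A2}
\end{gather}
Assumption~\eqref{eq:A1} prescribes the order of excitation and does not involve the noise bound. For a given bound on $\kappa$, it can be met with $M=O(n^2(\hat g/d)^2\log(2n\kappa\hat g/d))$. For fixed $M$ and an i.i.d.\ input with zero mean and unit covariance, $\alpha/\sqrt N$, $\beta/\sqrt N$ and $\kappa$ tend to one almost surely. Assumption~\eqref{eq:A2} is a signal-to-noise condition.

We begin with a filter that removes slow and unstable poles but changes $\hG$ only little.

\begin{lemma}\label{lem:filter}
Let~\eqref{eq:A1} hold and let $G$ have order at most $n$. There exist a real polynomial $o$ of degree $\ell\leq nq$ with $|o|\leq9/8$ on $\TT$, and a system $G^\circ$ whose poles, counted with multiplicity, are among the poles of $G$ in $|z|\leq r$, such that $H=z^{-\ell}o\,(G-\hG)$ is stable and
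\begin{gather}
[z^\ell H]_+=[G^\circ]_+-[o\hG]_+,\label{eq:H}\\
\|G^\circ-\hG\|\leq\|H\|+d/2.\label{eq:Go}
\end{gather}
\end{lemma}
\begin{proof}
Take a minimal realization of $G$ and set
\begin{align*}
o(z)=\prod_{a}\Big[\Big(1-\frac za\Big)\sum_{j=0}^{q-1}\Big(\frac{r^2z}a\Big)^j\Big],
\end{align*}
where $a$ runs through the eigenvalues of $A$ with $|a|>r$, with multiplicity. For $z\in\TT$ and $\zeta=rz/a$, we have $|\zeta|<1$, and the factor that belongs to $a$ has modulus
\begin{align*}
\frac1r\,\frac{|r-\zeta|}{|1-r\zeta|}\,|1-(r\zeta)^q|\leq\frac{1+r^q}r.
\end{align*}
By~\eqref{eq:A1} and $d\leq\|\hG\|\leq\hat g$, it follows that $|o|^2\leq1+d^2/(4\hat g^2)\leq5/4$ on $\TT$. Since $o(0)=1$, we also get $\|o-1\|^2=\|o\|^2-1\leq d^2/(4\hat g^2)$.

Let $G^\circ=\hat D+C(zI-A)^{-1}o(A)B$. The matrix $o(A)$ vanishes on the generalized eigenspaces with $|a|>r$, which gives the claim on the poles. The coefficient of $H$ at lag $\ell+j$, $j\geq1$, is $CA^{j-1}o(A)B-\hat C\hat A^{j-1}o(\hat A)\hat B$. This shows stability of $H$ and~\eqref{eq:H}. Finally, $G^\circ-\hG=[z^\ell H]_++[(o-1)\hG]_+$, and the last term has norm at most $\hat g\|o-1\|\leq d/2$.
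\end{proof}

\begin{lemma}\label{lem:data}
Let~\eqref{eq:A1} hold.
\begin{enumerate}
\item Every $G\in\cB$, including $\hG$, has its poles in $|z|\leq r$.
\item If $G\in\cR_n$ has its poles in $|z|\leq r$ and $F\in\cT$, then $X=G-F$ satisfies
\begin{align}
\tfrac78\alpha\|X\|\leq\|Y(X)\|_F\leq\tfrac98\beta\|X\|.\label{eq:rip}
\end{align}
\item If also~\eqref{eq:A2} holds, then every $G\in\Sigma_\nu$ is stable and $\|G-\hG\|\leq\varepsilon$. In particular, $\Sigma_\nu\subset\cB$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) In Lemma~\ref{lem:filter}, $\|H\|\leq\frac98\|G-\hG\|<d/2$, so that $\|G^\circ-\hG\|<d$. Hence $G^\circ$ has order $n$, and all $n$ poles of $G$ lie in $|z|\leq r$.

2) Let $\sigma$ be the shift $(\sigma X)_j=X_{j+1}$, $j\geq0$, which is a contraction. We prove~\eqref{eq:rip} for every $X$ with
\begin{align}
\sigma^K\chi(\sigma)X=0,\qquad K\geq1,\quad K+q\deg\chi\leq M,\label{eq:class}
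\end{align}
where $\chi$ is a polynomial whose roots $b_1,\dots,b_t$ lie in $|z|\leq r$. This covers $G-F$, with $K=1$ and $\chi(z)=\det(zI-A)\det(zI-\hat A)^2$.

The polynomial $\prod_i(z^q-b_i^q)$ is a multiple of $\chi$. As $t\leq3n$, the moduli of its non-leading coefficients sum to at most $(1+r^q)^{3n}-1\leq\xi$, where $\xi=1/(10\kappa)$. Hence $\|\sigma^MX\|\leq\xi\|X\|$. The same applies to all shifts of $X$, so $\|\sigma^{iM}X\|\leq\xi^i\|X\|$.

Split the coefficients of $X$ into consecutive blocks of length $M$. The response to the first block has norm between $\alpha\sqrt{1-\xi^2}\|X\|$ and $\beta\|X\|$. A delay does not increase the norm of a response, so the other blocks contribute at most $\beta\sum_{i\geq1}\xi^i\|X\|\leq\frac\alpha9\|X\|$. This gives~\eqref{eq:rip}.

3) Apply Lemma~\ref{lem:filter} to $G\in\Sigma_\nu$. By~\eqref{eq:H} and 1), $H$ satisfies~\eqref{eq:class} with $K=\ell+1$ and $\deg\chi\leq2n$. The response $Y(H)$ arises from $Y(G-\hG)$ through the causal filter $z^{-\ell}o$, so $\|Y(H)\|_F\leq\frac98(\nu+\hat\nu)$. By~\eqref{eq:rip}, $\|H\|\leq\frac98\varepsilon<d/2$. As in 1), all poles of $G$ lie in $|z|\leq r$. Now~\eqref{eq:rip} for $G-\hG$ yields $\|G-\hG\|\leq\varepsilon$.
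\end{proof}

We can now compare $\Sigma_\nu$ with the sets
\begin{align*}
\cE_{\nu'}=\{F\in\cT\mid\|\tilde Y-Y(F)\|_F\leq\nu'\},
\end{align*}
which are ellipsoids obtained by linear least squares. The next theorem is the main result of the paper.

\begin{theorem}\label{thm:main}
Let~\eqref{eq:A1} and~\eqref{eq:A2} hold, and set
\begin{align*}
\nu_1=\nu+5\beta\eta,\qquad\nu_2=\nu+23\beta\eta.
\end{align*}
\begin{enumerate}
\item Every $G\in\Sigma_\nu$ is stable, and there is $F\in\cE_{\nu_1}$ with $\|G(\lambda)-F(\lambda)\|_F\leq2\eta\sqrt{\tau(\lambda)}$ for all $\lambda\in\TT$.
\item For every $F\in\cE_{\nu_1}$, there is a stable $G\in\Sigma_{\nu_2}$ with $\|G(\lambda)-F(\lambda)\|_F\leq6\eta\sqrt{\tau(\lambda)}$ for all $\lambda\in\TT$.
\item If $m=p=1$, then for every $\lambda\in\TT$,
\begin{align*}
\{G(\lambda)\mid G\in\Sigma_\nu\}&\subseteq\{F(\lambda)\mid F\in\cE_{\nu_1}\}\\
&\subseteq\{G(\lambda)\mid G\in\Sigma_{\nu_2}\text{ stable}\}.
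\end{align*}
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\tilde\cP=\cP$ for 1) and 2), and $\tilde\cP=\cP_\lambda$ for 3).

i) Let $G\in\Sigma_\nu$ and $F=\tilde\cP G$. By Lemma~\ref{lem:data}.3 and Theorem~\ref{thm:flat}, $\|G-F\|\leq4\eta$. Hence~\eqref{eq:rip} gives
\begin{align}
\|\tilde Y-Y(F)\|_F\leq\nu+\tfrac92\beta\eta<\nu_1.\label{eq:slater}
\end{align}
The pointwise statements of Theorem~\ref{thm:flat} with $e\leq\varepsilon$ yield 1) and the first inclusion in 3).

ii) Let $F\in\cE_{\nu_1}$. By~\eqref{eq:rip} and~\eqref{eq:A2},
\begin{align}
\|F-\hG\|\leq\frac{8(\nu_1+\hat\nu)}{7\alpha}=\varepsilon+\frac{40}7\kappa\eta\leq\frac54\varepsilon<\frac d{16}.\label{eq:F}
\end{align}
Theorem~\ref{thm:flat}.3 provides $G\in\cB$ with $\tilde\cP G=F$. Its distance $e$ from $\hG$ satisfies $e-4e^2/d\leq\frac54\varepsilon$. The left-hand side is increasing on $[0,d/8]$ and is at least $\frac43\varepsilon$ at $e=2\varepsilon$. Therefore $e<2\varepsilon$ and $\|G-F\|\leq16\eta$. By Lemma~\ref{lem:data}.1 and~\eqref{eq:rip}, $\|\tilde Y-Y(G)\|_F\leq\nu_1+18\beta\eta=\nu_2$. The pointwise statements of Theorem~\ref{thm:flat} yield 2) and the second inclusion in 3).
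\end{proof}

\begin{remark}\label{rem:delta}
Suppose that $\hG$ is itself consistent, i.e., $\hat\nu\leq\nu$, and let $\delta=\nu/(\alpha d)$. Then $\varepsilon\leq\frac{16}7\delta d$. Thus~\eqref{eq:A2} holds if $\kappa\delta\leq1/55$, and
\begin{align*}
\nu_1\leq(1+27\kappa\delta)\nu,\qquad\nu_2\leq(1+121\kappa\delta)\nu.
\end{align*}
\end{remark}

The consequences for dissipativity follow directly.

\begin{theorem}\label{thm:mimo}
Let~\eqref{eq:A1} and~\eqref{eq:A2} hold. Consider the condition that $W=F(\lambda)+\Delta$ satisfies~\eqref{eq:fdi} for all $\lambda\in\TT$, all $F\in\cE_{\nu_1}$ and all complex $\Delta$ with $\|\Delta\|_F\leq2\eta\sqrt{\tau(\lambda)}$.
\begin{enumerate}
\item If it holds, then all systems in $\Sigma_\nu$ are stable and $(Q,S,R)$-dissipative.
\item If it fails, then there are a stable $G\in\Sigma_{\nu_2}$, a point $\lambda\in\TT$ and a matrix $W$ violating~\eqref{eq:fdi} with $\|G(\lambda)-W\|_F\leq8\eta\sqrt{\tau(\lambda)}$.
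\end{enumerate}
\end{theorem}
\begin{proof}
Combine Theorem~\ref{thm:main}.1 with Theorem~\ref{thm:kyp}, and Theorem~\ref{thm:main}.2 with the triangle inequality.
\end{proof}

\begin{remark}
Let $\gamma(\nu)$ be the supremum of the $\mathcal{L}_2$-gains in $\Sigma_\nu$, which is the best bound that any method can guarantee. Let $\hat\gamma$ be the maximum of $\|F(\lambda)\|_2+2\eta\sqrt{\tau(\lambda)}$ over $\lambda\in\TT$ and $F\in\cE_{\nu_1}$. Under~\eqref{eq:A1} and~\eqref{eq:A2}, Theorem~\ref{thm:main} gives
\begin{align*}
\gamma(\nu)\leq\hat\gamma\leq\gamma(\nu_2)+8\eta\max_{\lambda\in\TT}\sqrt{\tau(\lambda)}.
\end{align*}
For multivariable systems, evaluating $\hat\gamma$ involves a search over input and output directions, and we make no claim on its complexity.
\end{remark}

In the SISO case, no additive margin is needed and the test takes the form of an LMI of size $2n+2$ at each frequency. Let
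\begin{align*}
\phi(z)=\frac{\begin{pmatrix}1&z&\cdots&z^{2n}\end{pmatrix}}{\det(zI-\hat A)^2},\qquad
T(\lambda)=\begin{pmatrix}1&0\\0&\phi(\lambda)\end{pmatrix},
\end{align*}
and let $J\in\mathbb{R}^{(2n+1)\times N}$ have the rows $Y(\phi_i)$, i.e., the input filtered by the entries of $\phi$.

\begin{theorem}\label{thm:siso}
Let $m=p=1$, let~\eqref{eq:A1} and~\eqref{eq:A2} hold, and consider the problem to find $\mu\geq0$ such that
\begin{align}
\operatorname{Re}\big(T(\lambda)^*\Pi T(\lambda)\big)+\mu\begin{pmatrix}\tilde Y\tilde Y^\top-\nu_1^2&-\tilde YJ^\top\\-J\tilde Y^\top&JJ^\top\end{pmatrix}\succeq0.\label{eq:lmi}
\end{align}
\begin{enumerate}
\item If~\eqref{eq:lmi} is feasible for every $\lambda\in\TT$, then all systems in $\Sigma_\nu$ are stable and $(Q,S,R)$-dissipative.
\item If~\eqref{eq:lmi} is infeasible for some $\lambda\in\TT$, then $\Sigma_{\nu_2}$ contains a system that is not $(Q,S,R)$-dissipative.
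\end{enumerate}
\end{theorem}
\begin{proof}
The elements of $\cT$ are $F=\phi\vartheta$ with $\vartheta\in\mathbb{R}^{2n+1}$. At the vector $(1,\vartheta)$, the first matrix in~\eqref{eq:lmi} yields the left-hand side of~\eqref{eq:fdi} for $W=F(\lambda)$. The second yields $\|\tilde Y-Y(F)\|_F^2-\nu_1^2$, which takes a negative value by~\eqref{eq:slater}, since $\Sigma_\nu$ is not empty. By the S-lemma~\cite[App.~B]{Boyd04}, \eqref{eq:lmi} is thus feasible if and only if $F(\lambda)$ satisfies~\eqref{eq:fdi} for all $F\in\cE_{\nu_1}$. Both claims now follow from Theorems~\ref{thm:main} and~\ref{thm:kyp}.
\end{proof}

\begin{remark}\label{rem:state}
If the state is measured with noise, we take $y=x$. A supply rate in $u$ and a known output $Cx+Du$ is then a supply rate in $(u,x)$. Theorems~\ref{thm:flat}, \ref{thm:main} and~\ref{thm:mimo} hold with the same proofs if all systems, including those in $\cT$, are restricted to be strictly proper. Let the reference model have output matrix $I$ and controllability Gramian $\Gamma$. By Proposition~\ref{prop:d}, $d=\lambda_{\min}(\Gamma)^{1/2}$ is admissible. With this choice, the impulse response of every $G\in\cB$ has full row rank. Its output matrix is hence invertible, so the systems in the converse statements are again input-state systems.
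\end{remark}

Finally, we show that~\eqref{eq:A2} has the right scale.

\begin{proposition}\label{prop:limit}
Let~\eqref{eq:A1} hold, let $\Pi\not\succeq0$ and $\nu'\geq\hat\nu+2\beta d(\hG)$. Then $\Sigma_{\nu'}$ contains a system that is not $(Q,S,R)$-dissipative. In particular, if $\hat\nu\leq\nu$, $d=d(\hG)$ and $\kappa\delta>1/55$, this holds for $\nu'=111\kappa^2\nu$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:filter} to some $G\in\cR_{n-1}$ with $\|G-\hG\|\leq1.1\,d(\hG)$. Then $G^\circ\in\cR_{n-1}$ has its poles in $|z|\leq r$, and $\|G^\circ-\hG\|\leq\frac74d(\hG)$ by~\eqref{eq:Go}. By~\eqref{eq:rip}, $\|\tilde Y-Y(G^\circ)\|_F<\nu'$.

Choose $\bar u\neq0$ and $\bar y$ with $s(\bar u,\bar y)<0$, and a real $\Delta$ of rank at most one with $(G^\circ(1)+\Delta)\bar u=\bar y$. For $a\in(0,1)$, the system $G_a=G^\circ+\frac{1-a}{z-a}\Delta$ lies in $\cR_n$. As $a\to1$, we have $Y(G_a)\to Y(G^\circ)$, so $G_a\in\Sigma_{\nu'}$ for $a$ close to one. This system has an equilibrium with input $\bar u$ and output $\bar y$, at which the dissipation inequality fails. The last claim follows from $\beta d=\kappa\nu/\delta<55\kappa^2\nu$.
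\end{proof}

\section{Example}\label{sec:ex}
We compare the test with the existing noise descriptions on a system for which no simulation is needed. Let
\begin{align*}
x_{k+1}=ax_k+\sqrt{1-a^2}\,u_k,\qquad y_k=x_k,
\end{align*}
with $a\in(0,1)$. Its gain is $\gamma=\sqrt{(1+a)/(1-a)}$. Let the input be i.i.d.\ with zero mean and unit variance, and let $\nu=0.01\sqrt N$, which corresponds to one percent of sensor noise. Suppose that the actual noise happens to vanish, so that the true system is obtained as reference model. Then $\hat\nu=0$, $d=1$ and $\max_\lambda\tau(\lambda)=\gamma^2$.

Fix $r$ and $q$ that satisfy~\eqref{eq:A1} for $\kappa=2$. Almost surely, $\varepsilon\to0.08/7$ as $N\to\infty$, and both assumptions hold for large $N$. By~\eqref{eq:eval}, $|X(\lambda)|^2\leq(1+2\tau(\lambda))\|X\|^2$ on $\cT=\mathbb{R}\oplus\cK\oplus\theta\cK$. Together with~\eqref{eq:F}, this shows that Theorem~\ref{thm:siso} certifies the gain bound
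\begin{align*}
\gamma+\tfrac54\varepsilon\sqrt{1+2\gamma^2}\leq1.025\,\gamma
\end{align*}
for large $N$, whatever the value of $a$.

Alternatively, one can regard $w_k=v_{k+1}-av_k$ as process noise, as in~\cite{Koch20,Koch22,Waarde22}. Any valid energy bound on $w$ admits all sequences of norm $\nu$. The integrator $x_{k+1}=x_k+\sqrt{1-a^2}\,u_k$ leaves the residual $(a-1)x_k$, whose norm is $(1-a)\sqrt N(1+o(1))$. For $a>0.99$ and large $N$, the integrator is therefore not excluded, and no finite gain can be certified. The same happens with the energy bound of~\cite{Bisoffi24}, where this residual may be attributed to the error in $x_{k+1}$ alone. The noise level tolerated by these descriptions tends to zero as $a\to1$, which is the limit of fast sampling, whereas~\eqref{eq:A2} is unaffected.

\section{Conclusion and Outlook}
We have shown that the systems consistent with noisy output measurements agree with an ellipsoid up to an explicit second-order error. This requires an experiment from rest with a sufficiently exciting input, and a stable fitted model of the known order whose distance from lower orders is large compared to noise and misfit. The result yields infinite-horizon dissipativity certificates with a converse, which for SISO systems concerns only the noise level.

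We have not tried to optimize the constants or the order of excitation. Unknown initial states, noisy inputs and unstable plants remain open, as does an efficient evaluation of the multivariable condition.

\end{document}
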